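# A Short Proof of the Discovery Boundary for Watermark Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

After a watermarked language-model output has been edited, only some of its tokens still carry the watermark. Blanchet, Cai, Li, Liu, Long, and Su determined when such tokens can be found with a vanishing marginal false discovery rate. In terms of exponents $p$, $q$, and $\alpha$ for sparsity, next-token concentration, and vocabulary size, the region is $p<\alpha$ and $p+q<1$. We give a short proof of this theorem from two union bounds, one elementary integral, and successive conditioning. The proof needs no reduction to threshold rules, no two-sided tail asymptotics, and no mixing assumption. It also settles the critical line $p+q=1$. The same estimates recover the detection boundary, the impossibility of classification, and the adaptive optimality of their procedure SPOT, which turns out not to need an estimate of the watermark fraction.

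## 1 Introduction

A watermark for a large language model (LLM) ties each generated token to a pseudorandom variable that a verifier can recompute [1, 11]. Editing breaks this tie at some positions and leaves it intact at others [12]. The verifier may then want to know which positions are still watermarked, and not only whether any are.

Blanchet et al. [5] cast this as a multiple testing problem. In their model, about $n^{1-p}$ of the $n$ positions keep the watermark, the most likely next token has probability about $1-n^{-q}$, and the vocabulary has about $n^\alpha$ tokens. A rule achieves *discovery* if it selects at least one position with probability tending to one, while its marginal false discovery rate tends to zero. Their main theorem [5, Theorem 4.2] says that a coordinatewise rule can do this when $p<\alpha$ and $p+q<1$, and cannot when $p\ge\alpha$ or $p+q>1$. They also show that a data-driven threshold, SPOT, succeeds in the first region.

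Their proofs rest on a detailed description of the pivot distribution and on a geometric mixing assumption for the text. This paper asks: *how little must one know about the watermark, and about the dependence in the text, to obtain the discovery boundary?*

### 1.1 Our Contributions

**A short proof of the discovery boundary.** The Gumbel-max watermark gives every token a uniform random number, and the verifier sees the number of the chosen token. We use three facts about this observed number.

1. It is one of about $n^\alpha$ uniform variables. The watermark therefore multiplies the probability of any event by at most $O(n^\alpha)$, which forces $p<\alpha$.
2. It is the number of the most likely token, except with probability $O(n^{-q})$. The watermark therefore adds at most $O(n^{-q})$ to the probability of any event, which forces $p+q<1$.
3. When a token of probability at most $a$ is chosen, its number exceeds $1-a$ with constant probability. This gives a threshold rule that works whenever both conditions hold.

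The first two facts hold for all events, so arbitrary coordinatewise rules are handled directly. All three hold conditionally on the past, so dependence between positions is handled by the tower property. The result, Theorem 1, contains [5, Theorem 4.2] under weaker assumptions and adds the case $p+q=1$, $p<\alpha$.

**Adaptivity without locating the threshold.** We prove the guarantees for SPOT [5, Theorems 4.5 and 4.6] without determining which threshold it selects. Its power follows because one fixed grid point is accepted. Its error rate follows from the acceptance inequality and one second moment. The table lists what is replaced.

| Ingredient in [5] | Replacement here |
|---|---|
| Two-regime tail asymptotics over dominant, core, and light tokens | Three one-sided inequalities (Lemma 1) |
| Reduction to threshold rules by monotone likelihood ratios | Not needed |
| Covariance estimates under geometric mixing | Successive conditioning |
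| Bernstein's inequality for mixing sequences [13] | Orthogonality of martingale differences |
| Uniform approximation of the false discovery proxy and expansion of the oracle threshold | Not needed |

**Detection and classification.** Lemma 1 also gives short proofs of the other two limits in [5, Theorems 4.1 and 4.3]. These are by-products, and the proof of the main theorem does not use them. We do not revisit the analysis of the Tr-GoF detection test in [5, Theorem 4.4].

### 1.2 Related Work

**Watermark detection and localization.** The model, the three limits, and SPOT are due to [5], which builds on [11, 12]. We keep two features of their argument: achievability uses a fixed upper-tail threshold, and impossibility compares the expected number of selections with the total null mass of the rule. The law of the Gumbel-max pivot is known [8, 11], and we include its derivation. For detection in unedited text, Lattimore [10] already bounds the signal token by token and uses martingale concentration with no mixing condition. Later work on localization gives false discovery control for passages or blocks [14, 15] and simultaneous confidence bounds [9]. We know of no proof of the discovery boundary other than the one in [5].

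**Sparse signal discovery and multiple testing.** The discovery criterion comes from Cai and Sun [6]. That a bounded likelihood ratio puts a floor under the proportion of false discoveries is the criticality phenomenon of Chi [7], and the case $p\ge\alpha$ is an instance of it. SPOT is a plug-in Benjamini–Hochberg procedure [3] on a grid. Its acceptance inequality is a self-consistency condition in the sense of Blanchard and Roquain [4]. Bounding the power of such a procedure through a deterministic threshold is a standard device; see, for example, [2].

### 1.3 Organization of the Paper

Section 2 recalls the watermark, and Section 3 describes the localization problem and SPOT. Section 4 states the assumptions and theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Material, where Section A.1 contains the entire proof of the main theorem.

## 2 Preliminaries

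**The Gumbel-max watermark.** Let $P=(P_w)_{w\in\mathcal W}$ be a next-token distribution on a finite vocabulary, and let $\zeta=(U_w)_{w\in\mathcal W}$ have independent uniform coordinates on $[0,1]$. The decoder of [1] outputs

$$
\mathcal S(P,\zeta)=\arg\max_{w}\frac{\log U_w}{P_w}.
$$

Tokens of probability zero are never chosen and are omitted from such formulas.

**Pivotal statistics.** The pivot of an observed token $w$ is $Y=U_w$. If the token is independent of $\zeta$, then $Y$ has the uniform law $\mu_0$. We write $\mu_{1,P}$ for the law of $Y$ when the token is $\mathcal S(P,\zeta)$.

## 3 Method

### 3.1 Problem Formulation

Position $t\in\{1,\dots,n\}$ has a next-token distribution $P_t$ on a vocabulary $\mathcal W_n$, a pseudorandom vector $\zeta_t=(U_{t,w})_w$, a token $w_t$, and a pivot $Y_t=U_{t,w_t}$. A hidden label $\theta_t$ equals $1$ if the watermark survives there and $0$ otherwise.

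A *rule* selects a set $S\subseteq\{1,\dots,n\}$ from the data. It is *local* if $S=\{t:Y_t\in B_t\}$ for deterministic Borel sets $B_t\subseteq[0,1]$, which may depend on $t$ and $n$.

### 3.2 The SPOT Procedure

SPOT [5, Algorithm 1] takes a grid $\mathcal U_n$ of $M_n$ equally spaced points from $u_{\min}$ to $u_{\max}$, a level $\lambda_n$, a slack $\eta_n$, and an estimate $\widehat\varepsilon_n$ of the watermark fraction. With $N(u)=\#\{t:Y_t>1-n^{-u}\}$, it *accepts* $u\in\mathcal U_n$ if

$$
\frac{(1-\widehat\varepsilon_n)\,n^{1-u}}{\max\{N(u),1\}}\le\lambda_n-\eta_n. \tag{1}
$$

It returns $S=\{t:Y_t>1-n^{-\widehat u}\}$, where $\widehat u$ is the smallest accepted point. If no point is accepted, then $\widehat u=\infty$ and $S$ is empty.

## 4 Theoretical Guarantees

### 4.1 General Assumptions

Fix $p,q\in[0,1]$ and $\alpha\in[0,1)$. The constants $c,\kappa\in(0,1)$ and $C\ge1$ do not depend on $t$ or $n$. The conditions below are required almost surely, for all $t$ and all large $n$. With $P_1$ fixed, put

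$$
\mathcal F_{t-1}=\sigma(w_j,\zeta_j,P_{j+1}:j<t),\qquad
\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\theta_1,\dots,\theta_t).
$$

Thus $P_t$ and $Y_1,\dots,Y_{t-1}$ are $\mathcal F_{t-1}$-measurable.

**Assumption 1** (Generation and editing).

(a) The vector $\zeta_t$ has independent uniform coordinates and is independent of $\mathcal G_t$.

(b) If $\theta_t=1$, then $w_t=\mathcal S(P_t,\zeta_t)$. If $\theta_t=0$, then given $\mathcal G_t$, the token $w_t$ is drawn from $P_t$ independently of $\zeta_t$.

(c) The probability $\pi_t=\mathbb P(\theta_t=1\mid\mathcal F_{t-1})$ satisfies $cn^{-p}\le\pi_t\le Cn^{-p}$.

(d) $\mathbb P(\theta_t=0)\ge\kappa$.

**Assumption 2** (Asymptotic regime). There is a deterministic $a_n$ with $0<a_n\le\min\{1/2,\,Cn^{-\alpha-q}\}$ such that

$$
|\mathcal W_n|\le Cn^\alpha,\qquad
1-\max_wP_{t,w}\le\min\{Cn^{-q},\,1-c\},\qquad
\sum_{w:\,P_{t,w}\le a_n}P_{t,w}\ge cn^{-q}.
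$$

*Remark 1 (Comparison of the editing assumptions).* Conditions (a)–(c) are [5, Assumption 4.1] with watermark fraction $\varepsilon_n\asymp n^{-p}$. Condition (d) is automatic when $p>0$. When $p=0$, the authors of [5] require the fraction to stay away from one, and (d) is the form in which their proofs use that requirement. It cannot be omitted, since selecting every position makes no error if $\theta_t\equiv1$. We use (d) only to limit what local rules can do.

*Remark 2 (Comparison of the regimes).* Assumption 2 follows from [5, Assumption 4.2]. There, $|\mathcal W_n|\asymp n^\alpha$, and a dominant token has probability $1-\Delta_n$, bounded away from zero, with $\Delta_n\asymp n^{-q}$. There is also a set of light tokens, each of probability at most $Cn^{-\alpha-q}$, with total mass of order $n^{-q}$.

If $\alpha+q>0$, take $a_n=Cn^{-\alpha-q}$. If $\alpha=q=0$, take $a_n=1/2$. The tokens of probability at most $1/2$ then include either the dominant token or all the others, so their mass is at least $\min\{\Delta_n,1-\Delta_n\}$. We do not use the conditions of [5] on core tokens, or its mixing condition [5, Assumption 4.3].

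### 4.2 Performance Measures

Let $\mathrm{EFP}$ and $\mathrm{ETP}$ be the expected numbers of selected positions with $\theta_t=0$ and $\theta_t=1$, respectively. The marginal false discovery rate and the missed discovery rate are

$$
\mathrm{mFDR}=\frac{\mathrm{EFP}}{\mathbb E|S|},\qquad
\mathrm{MDR}=1-\frac{\mathrm{ETP}}{\mathbb E\sum_t\theta_t},
$$

with $0/0=0$.

**Definition 1** (Discovery and classification). A sequence of rules achieves *discovery* if $\mathrm{mFDR}\to0$ and $\mathbb P(S\ne\emptyset)\to1$. It achieves *classification* if $\mathrm{mFDR}\to0$ and $\mathrm{MDR}\to0$.

For global detection, $H_0$ says that the pivots are independent and uniform, and $H_1$ says that they follow the model above. The *risk* of a test based on $Y_1,\dots,Y_n$ is the sum of its two error probabilities.

### 4.3 Statistical Limits and Phase Transitions

The main theorem is the following.

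**Theorem 1** (Discovery boundary). *Under Assumptions 1 and 2, some sequence of local rules achieves discovery if and only if*

$$
p<\alpha\qquad\text{and}\qquad p+q<1.
$$

*In particular, none does when $\alpha=0$.*

The next two results concern the weaker goal of detection and the stronger goal of classification.

**Theorem 2** (Detection boundary). *Let Assumptions 1 and 2 hold. If $\max\{p+q,\,2p+q-\alpha\}>1$, the total variation distance between $H_0$ and $H_1$ tends to zero, so the risk of every test tends to one. If this maximum is less than one, the risk of the likelihood-ratio test tends to zero.*

**Theorem 3** (Impossibility of classification). *Under Assumptions 1 and 2, no sequence of local rules achieves classification.*

### 4.4 Adaptive Optimality

**Theorem 4** (Adaptive discovery and near-optimal power). *Let Assumptions 1 and 2 hold, with $p<\alpha$ and $0<u_{\min}<p+q<u_{\max}<1$. Run SPOT with $M_n\asymp(\log n)^k$, $\lambda_n=C_1/\log n$, and $\eta_n=C_2/(\log n)^2$, where $k\ge1$ and $C_1,C_2>0$. Suppose that, for a constant $K\ge1$ and all large $n$,*

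$$
\mathbb P\big(K^{-1}\le1-\widehat\varepsilon_n\le K\big)\ge1-n^{-1}. \tag{2}
$$

*Then SPOT achieves discovery, with $\mathrm{mFDR}\le(2K+o(1))\lambda_n$. Moreover, for large $n$ its $\mathrm{ETP}$ is at least a positive constant times the supremum of $\mathrm{ETP}$ over all local rules with $\mathrm{mFDR}\le\lambda_n$.*

*Remark 3 (The fraction estimator and the benchmark).* In [5] it is assumed that $|\widehat\varepsilon_n-\varepsilon_n|=O(\eta_n)$ outside an event of probability $o(n^{-1})$. Since $\varepsilon_n$ stays away from one, this implies (2). The constant estimate $\widehat\varepsilon_n=0$ also satisfies (2). The benchmark in [5, Theorem 4.6] is the smaller class of local rules with $B_1=\dots=B_n$.

## 5 Discussion

The impossibility proofs for discovery and classification use only two properties of the watermark. The decoder must output a token with law $P$, and the pivot of each fixed token must have law $\mu_0$. These proofs therefore apply to every unbiased watermark with a pivotal statistic. The Gumbel-max formula is needed to show that the limit is attained.

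Blanchet et al. ask whether localization can be carried out without estimating the watermark fraction. Theorem 4 with $\widehat\varepsilon_n=0$ shows that it can, as far as the boundary and the order of the number of true discoveries are concerned. An estimate may still improve finite-sample power. As in [5], the impossibility results for localization concern local rules only.

# Supplementary Material

## A Proof for Theoretical Guarantees

Throughout, $n$ is large, and we write $m_n=n^{1-p-q}$, $c_0=c^2/8$, and $C_0=C^2$.

### A.1 Proof of Theorem 1: Discovery boundary

We need one lemma, which is proved right after the theorem.

**Lemma 1** (Three pivot bounds). *For every distribution $P$ on $\mathcal W$, every Borel set $B\subseteq[0,1]$, and every $a\in(0,1/2]$,*

$$
\begin{aligned}
&\text{(i)} &\mu_{1,P}(B)&\le|\mathcal W|\,\mu_0(B),\\
&\text{(ii)} &\mu_{1,P}(B)&\le\mu_0(B)+1-\max_wP_w,\\
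&\text{(iii)} &\mu_{1,P}\big((1-a,1]\big)&\ge a+\frac18\sum_{w:\,P_w\le a}P_w.
\end{aligned}
$$

*Proof of Theorem 1.* By Assumption 1(a) and (b), the conditional laws of the pivot are

$$
Y_t\mid\mathcal G_t\sim(1-\theta_t)\mu_0+\theta_t\mu_{1,P_t},\qquad
Y_t\mid\mathcal F_{t-1}\sim(1-\pi_t)\mu_0+\pi_t\mu_{1,P_t}. \tag{3}
$$

Inserting Lemma 1 and Assumptions 1(c) and 2 into the second law gives

$$
\mathbb P(Y_t\in B\mid\mathcal F_{t-1})\le\mu_0(B)+C_0\min\{n^{\alpha-p}\mu_0(B),\;n^{-p-q}\}, \tag{4}
$$

$$
\mathbb P(Y_t>1-a_n\mid\mathcal F_{t-1})\ge a_n+c_0n^{-p-q}. \tag{5}
$$

**Achievability.** Suppose $p<\alpha$ and $p+q<1$, and take $S=\{t:Y_t>1-a_n\}$. Then $\mathrm{EFP}\le na_n$ by (3), and $\mathbb E|S|\ge c_0m_n$ by (5). Hence $\mathrm{mFDR}\le(C/c_0)\,n^{p-\alpha}\to0$. Applying (5) successively at $t=n,\dots,1$ gives

$$
\mathbb P(S=\emptyset)\le(1-c_0n^{-p-q})^n\le e^{-c_0m_n}\to0.
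$$

**Impossibility.** For a local rule $S=\{t:Y_t\in B_t\}$, put $A=\sum_t\mu_0(B_t)$. By (3), Assumption 1(d), and (4),

$$
\mathrm{EFP}\ge\kappa A,\qquad \mathbb E|S|\le A+C_0\min\{n^{\alpha-p}A,\;m_n\}. \tag{6}
$$

Suppose the rule achieves discovery. Then $A>0$ for large $n$, since otherwise $S$ is empty almost surely.

If $p\ge\alpha$, then (6) gives $\mathrm{mFDR}\ge\kappa/(1+C_0)$, a contradiction.

If $p+q\ge1$, then (6) gives $\mathrm{mFDR}\ge\kappa A/(A+C_0)$, so $A\to0$. By (4), position $t$ is selected with conditional probability at most $\mu_0(B_t)+C_0/n$. For large $n$ this is at most $1/2$ for every $t$. Successive conditioning and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ give

$$
\mathbb P(S=\emptyset)\ge\prod_{t=1}^n\Big(1-\mu_0(B_t)-\frac{C_0}{n}\Big)\ge e^{-2(A+C_0)}\to e^{-2C_0}>0,
$$

again a contradiction. ∎

*Proof of Lemma 1.* Let $W=\mathcal S(P,\zeta)$ and $Y=U_W$. Given $U_w=y$, token $w$ is chosen when $U_v<y^{P_v/P_w}$ for all $v\ne w$, which has probability $y^{1/P_w-1}$. Integrating over $y$ gives

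$$
\mathbb P(W=w,\;Y>1-a)=P_w\big\{1-(1-a)^{1/P_w}\big\},\qquad 0\le a\le1. \tag{7}
$$

The case $a=1$ shows that $W$ has law $P$. Let $w^\star$ be a most likely token. Then (i) and (ii) are the union bounds for

$$
\{Y\in B\}\subseteq\bigcup_w\{U_w\in B\},\qquad
\{Y\in B\}\subseteq\{U_{w^\star}\in B\}\cup\{W\ne w^\star\}.
$$

For (iii), the factor in braces in (7) is always at least $a$, because $1/P_w\ge1$. When $P_w\le a\le1/2$, it is at least $1-e^{-1}\ge a+1/8$. Summing (7) over $w$ proves (iii). ∎

### A.2 Proof of Theorem 2: Detection boundary

**Merging.** Let $g$ be the density of $Y_t$ given $\mathcal F_{t-1}$. By (3) and (4), we have $1-Cn^{-p}\le g\le1+C_0n^{\alpha-p}$. Together with (4) for $B=\{g>1\}$, this gives

$$
|g-1|\le C_0n^{\alpha-p},\qquad\int_0^1|g-1|\le2C_0n^{-p-q}.
$$

Both bounds are preserved by averaging. They therefore hold for the density $g_t$ of $Y_t$ given $Y_1,\dots,Y_{t-1}$, and they imply

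$$
\int_0^1g_t^2=1+\int_0^1(g_t-1)^2\le1+2C_0^2n^{\alpha-2p-q}.
$$

The likelihood ratio is $L=\prod_tg_t$, and $L-1=\sum_t(g_t-1)\prod_{s<t}g_s$. Write $\mathbb E_0$ for expectation under $H_0$. Integrating one coordinate at a time, starting from the last, gives

$$
\mathbb E_0|L-1|\le2C_0n^{1-p-q},\qquad
\big(\mathbb E_0|L-1|\big)^2\le\mathbb E_0L^2-1\le\exp\big(2C_0^2n^{1+\alpha-2p-q}\big)-1.
$$

Thus the total variation distance $\frac12\mathbb E_0|L-1|$ tends to zero if $p+q>1$ or $2p+q-\alpha>1$.

**Separation.** Let $Z=\#\{t:Y_t>1-a_n\}$, and reject $H_0$ when $Z>na_n+c_0m_n/2$. Put $Q=\sum_t\mathbb P(Y_t>1-a_n\mid Y_1,\dots,Y_{t-1})$. Under $H_0$ we have $Q=na_n$. Under $H_1$, (4) and (5) give $c_0m_n\le Q-na_n\le C_0m_n$.

In both cases $Z-Q$ is a sum of martingale differences, and $\mathbb E(Z-Q)^2\le\mathbb EQ$. By Chebyshev's inequality, each error probability is at most

$$
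\frac{4(na_n+C_0m_n)}{c_0^2m_n^2}=O\big(n^{2p+q-\alpha-1}+n^{p+q-1}\big).
$$

This tends to zero when $\max\{p+q,\,2p+q-\alpha\}<1$. The test that rejects when $L>1$ minimizes the risk, so its risk also tends to zero. ∎

### A.3 Proof of Theorem 3: Impossibility of classification

Consider a local rule with $\mathrm{mFDR}\to0$, and put $J=\mathbb E\sum_t\theta_t$. By (6), we have $\kappa A\le\mathrm{EFP}=o(\mathrm{ETP})=o(J)$. By (3), Lemma 1(ii), and Assumption 2,

$$
\mathrm{ETP}=\sum_t\mathbb E\big[\theta_t\,\mu_{1,P_t}(B_t)\big]\le A+(1-c)J.
$$

Hence $\mathrm{MDR}\ge c-o(1)$. ∎

### A.4 Proof of Theorem 4: Adaptive discovery and near-optimal power

Let $\mathcal E$ be the event in (2), and let $S$ be the output of SPOT.

**Many positions are selected.** Fix $u_1<u_2$ in the nonempty open interval $(p+q,\,\min\{\alpha+q,u_{\max}\})$. The mesh of the grid tends to zero, so for large $n$ there is a deterministic grid point $v\in[u_1,u_2]$. It satisfies $n^{-v}\ge a_n$. By (5) and successive conditioning,

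$$
\mathbb E\,2^{-N(v)}\le\big(1-c_0n^{-p-q}/2\big)^n\le e^{-c_0m_n/2}.
$$

Markov's inequality gives $\mathbb P(N(v)\le c_0m_n/2)\le(2/e)^{c_0m_n/2}\to0$.

On $\mathcal E\cap\{N(v)>c_0m_n/2\}$, the left side of (1) at $u=v$ is at most $(2K/c_0)\,n^{p+q-u_1}$. This decays polynomially, so it is below $\lambda_n-\eta_n$ for large $n$. Then $v$ is accepted, so $\widehat u\le v$ and $|S|\ge N(v)$. Therefore

$$
\mathbb P\big(|S|>c_0m_n/2\big)\to1,\qquad\mathbb E|S|\ge c_0m_n/3. \tag{8}
$$

**Few selections are false.** For $u\in\mathcal U_n$, put

$$
D(u)=\sum_{t=1}^n(1-\theta_t)\big(\mathbf 1\{Y_t>1-n^{-u}\}-n^{-u}\big).
$$

Given $\mathcal G_t$, the $t$-th term has mean zero and variance at most $n^{-u}$, by (3). The earlier terms are $\mathcal G_t$-measurable. Hence the terms are orthogonal, and $\mathbb ED(u)^2\le n^{1-u}$.

Let $V$ be the number of false selections. If $S\ne\emptyset$, the inequality $x\le y+x^2/y$ for $y>0$ gives

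$$
V\le n^{1-\widehat u}+D(\widehat u)\le2n^{1-\widehat u}+\frac{D(\widehat u)^2}{n^{1-\widehat u}}.
$$

If $\mathcal E$ also holds, then (1) gives $n^{1-\widehat u}\le K\lambda_n|S|$. So in every case

$$
V\le2K\lambda_n|S|+\sum_{u\in\mathcal U_n}\frac{D(u)^2}{n^{1-u}}+n\mathbf 1_{\mathcal E^c}.
$$

Taking expectations yields $\mathrm{EFP}\le2K\lambda_n\mathbb E|S|+M_n+1$. Since $m_n$ is a positive power of $n$, (8) gives

$$
\mathrm{mFDR}\le2K\lambda_n+\frac{3(M_n+1)}{c_0m_n}=(2K+o(1))\lambda_n.
$$

Together with (8), this proves that SPOT achieves discovery. It also shows that $\mathrm{ETP}=(1-\mathrm{mFDR})\,\mathbb E|S|\ge c_0m_n/4$ for large $n$.

**Comparison with local rules.** Let $S'$ be any local rule with $\mathrm{mFDR}\le\lambda_n$. Once $\lambda_n\le\kappa/2$, the first inequality in (6) gives $A\le\mathbb E|S'|/2$, and the second then gives $\mathbb E|S'|\le2C_0m_n$. The $\mathrm{ETP}$ of SPOT is therefore at least $c_0/(8C_0)$ times that of $S'$. ∎
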